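# Audit Feedback in Empirical Likelihood with Many Auxiliary Moments: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood can combine adaptively audited human labels with $r$ auxiliary moments built from LLM outputs. For fixed $r$, Gao, Hu, Liu and Zhou (2026) prove that the profile statistic is asymptotically $\chi^2_1$ and agrees with a predictable projection statistic, however slowly the audit rule stabilizes. We determine how stable the audit rule must be when $r$ grows. Suppose the inverse audit probabilities stay within root-mean-square distance $\Delta$ of a non-adaptive design, and the auxiliary vector leaves part of the conditional mean unexplained. For $r\le n^{2/3-\eta}$, both conclusions then hold over all such rules if and only if $r\Delta^2\to0$. At the boundary we find the exact worst-case one-sided error. Feedback also arises without an adversary: a Neyman rule trained by inverse-probability-weighted least squares has an explicit bias that can invalidate the test at $r\asymp\sqrt n$. Training with the empirical-likelihood weights removes this bias throughout our range. The predictable projection needs no stabilization rate whenever $r\log n=o(n)$.

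## 1 Introduction

LLM judges supply cheap features for every instance in a stream, while human labels are bought only for a random subset. The AAELI framework of Gao et al. (2026) converts each feature into a moment condition that holds by randomization. Empirical likelihood then selects the best combination of these moments. With the number of moments fixed, poor features can only cost precision.

Several judges, prompts and topics, together with their interactions, quickly give a long auxiliary vector. This raises a question about the order of events. Empirical likelihood chooses its control-variate coefficient after the last audit, but applies it to imbalances that were visible much earlier. In between, the audit probabilities can respond to those imbalances and move the coefficient.

In this article, we ask how far honestly randomized, correctly logged audit probabilities can move the profile statistic in this way.

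### 1.1 Related Works

Empirical likelihood for overidentified equations is due to Qin and Lawless (1994), and constraints generated by selection probabilities appear in Tan (2006). The closest work is Gao et al. (2026), who treat fixed $r$ under adaptive auditing in the setting of Zrnic and Candès (2024).

Hjort et al. (2009), Chen et al. (2009) and arXiv:2612.22418 study the unprofiled statistic in growing dimension. Ma et al. (2026) treat calibration estimators in randomized experiments with total dimension $o(\sqrt n)$. Regression and propensity adjustments have an own-observation bias of order $r/n$, which can be corrected (Lei and Ding, 2021; Su et al., 2023; Song, 2025). Newey and Smith (2004) showed that this dimension-dependent bias cancels for empirical likelihood, and our proof contains a martingale version of their cancellation. The bias we study comes from pairs of different observations and is absent under independent sampling.

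Stability conditions for adaptive data go back to Lai and Wei (1982). Recent sufficient conditions for normality are given by Shen et al. (2026) and Li and Zhao (2026), and the bias of adaptively collected sample means is analyzed by Nie et al. (2018). Lattimore (2023) and Lin et al. (2023) show that adaptively chosen covariates can inflate the error in one regression direction by the square root of the dimension. We borrow their idea of aligning the design with accumulated noise. Here, however, the covariates are i.i.d., and only the sampling probabilities change, by a vanishing amount.

### 1.2 Contributions

Theorem 4.1 expands the estimator and the profile statistic under adaptive auditing for $r\le n^{2/3-\eta}$, and isolates a single feedback term. Theorem 4.2 maximizes that term over audit rules, with the exact constant. Theorem 4.3 evaluates it for a learned Neyman rule and shows that reweighting the training loss cancels it. Theorem 4.4 shows that predictable projection has no such term. To our knowledge, the threshold, the worst-case law and the cancellation are new. They are consistent with the fixed-dimensional theorems of Gao et al. (2026).

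### 1.3 Organization

Sections 2 and 3 define the model and the procedures. Section 4 states the results, Section 5 works out two examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem Formulation

Let $(Z_t,Y_t)$, $t\le n$, be i.i.d. Here $Z_t$ is the pre-audit information and $Y_t\in[0,1]$ is the human label. Write $\mu_0=\mathbb E Y$ and $m(z)=\mathbb E[Y\mid Z=z]$. The audit probability $\pi_t$ is a function of $Z_t$ and the observed past. The label is revealed when $R_t=\mathbf 1\{U_t\le\pi_t\}$ equals one, where the $U_t$ are independent uniform variables, independent of the data.

Fix an auxiliary function $h$ with values in $\mathbb R^r$. Put $h_t=h(Z_t)$, $Q=\mathbb E[hh^\top]$, and
$$
\xi_t=\frac{R_t}{\pi_t}-1,\qquad A_t(\mu)=(1+\xi_t)(Y_t-\mu),\qquad B_t=\xi_th_t,\qquad G_t(\mu)=\begin{pmatrix}A_t(\mu)\\B_t\end{pmatrix}.
$$
The distribution, $h$, $r$ and the audit rule may all depend on $n$. We write $P_s[x]=s^{-1}\sum_{t\le s}x_t$ and $\|x\|_s^2=P_s[x^2]$.

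We measure adaptivity against a deterministic *reference design* $\pi_t^\circ$. It equals a constant $\rho$ for $t\le n_0$ and a function $\pi(z)$ afterwards, and $n_0=0$ is allowed. Define
$$
v_t=\frac1{\pi_t^\circ}-1,\qquad \bar v_s=\frac1s\sum_{t\le s}v_t,\qquad \delta_t=\frac1{\pi_t}-\frac1{\pi_t^\circ(Z_t)}.
$$
The *instability* of the audit rule is $\|\delta\|_n$.

Let $\Omega_{B,s}=\mathbb E[\bar v_shh^\top]$ and $\Omega_B=\Omega_{B,n}$. The efficient coefficient, the unexplained part of the conditional mean, and the efficient score are
$$
b^*=\Omega_B^{-1}\mathbb E[\bar v_nh(Y-\mu_0)],\qquad d=m-\mu_0-b^{*\top}h,\qquad \psi_t=A_t(\mu_0)-b^{*\top}B_t .
$$
Set $W_n=\sqrt n\,P_n[\psi]$. Under the reference design its variance is
$$
V_{\rm EL}=V_{\rm eff}+\mathbb E[\bar v_nd^2],\qquad V_{\rm eff}=\operatorname{Var}Y+\mathbb E[\bar v_n\operatorname{Var}(Y\mid Z)].
$$

## 3 Methodology

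### 3.1 Profile Empirical Likelihood

Let $\mathcal R_n(\mu)$ be the maximum of $\prod_t np_t$ over probability vectors with $\sum_tp_tG_t(\mu)=0$, or zero if there is no such vector. Let $\widehat\mu_n$ maximize $\mathcal R_n$ on $[0,1]$. The profile statistic and its signed root are
$$
T_n=-2\log\frac{\mathcal R_n(\mu_0)}{\mathcal R_n(\widehat\mu_n)},\qquad \mathcal T_n=\operatorname{sgn}(\widehat\mu_n-\mu_0)\sqrt{T_n},
$$
with $T_n=\infty$ if $\mathcal R_n(\mu_0)=0$.

The *empirical-likelihood weights* $w_{1,s},\dots,w_{s,s}$ maximize $\prod_iw_i$ over positive vectors with $P_s[w]=1$ and $P_s[wB]=0$. They do not involve the labels. We set them to one if the constraints are infeasible.

### 3.2 Learning the Audit Rule with a Calibrated Loss

For binary labels, consider the plug-in Neyman rule of Gao et al. (2026) with a linear working model. At time $s$, fit
$$
\widehat\theta_s\in\arg\min_\theta\sum_{i\le s}w_{i,s}^{\chi}\,\frac{R_i}{\pi_i}\,(Y_i-\theta^\top h_i)^2,\qquad \chi\in\{0,1\}. \tag{1}
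$$
The choice $\chi=0$ is their inverse-probability-weighted (IPW) loss. We propose $\chi=1$, and call it the *calibrated loss*.

Let $\Pi(x,\tau)=\operatorname{clip}_{[\underline\pi,1]}\{[x(1-x)]_+^{1/2}/\tau\}$. Choose $\widehat\tau_s$ in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$ to minimize $|P_s[\Pi(\widehat\theta_s^\top h,\tau)]-\rho|$. All minimizers are chosen measurably. Audit with probability $\rho$ up to time $n_0$, and afterwards with
$$
\pi_t=\Pi\big(\widehat\theta_{s(t)}^\top h_t,\ \widehat\tau_{s(t)}\big). \tag{2}
$$
Here $s(t)\in[n_0,t-1]$ is the deterministic time of the latest refit.

### 3.3 Predictable Projection

Gao et al. (2026) also combine the moments using past data alone. Write $G_t=G_t(\mu_0)$, take a ridge sequence $\zeta_t\downarrow0$, and put $\widehat\Omega_t=\zeta_tI+P_t[GG^\top]$. Let $\widehat a_t$ be the projection of
$$
-\widehat\Omega_t^{-1}e_1\big/(e_1^\top\widehat\Omega_t^{-1}e_1)^{1/2}
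$$
onto the ball of fixed radius $C_a$, and let $\widehat a_0$ be any point of that ball. The target direction is $a^*=-(1,-b^{*\top})^\top/\sqrt{V_{\rm EL}}$. Let $\widetilde T_n$ be minus twice the log empirical-likelihood ratio for the scalar scores $S_t=\widehat a_{t-1}^\top G_t$.

## 4 Theoretical Justification

### 4.1 The Feedback Expansion

Throughout, $c,C,\underline\pi,\eta$ are positive constants that do not depend on $n$.

**Condition 4.1.**

(a) $\operatorname{Var}Y\ge c$.

(b) $\pi_t\in[\underline\pi,1-\underline\pi]$ and $\pi_t^\circ\in[2\underline\pi,1-2\underline\pi]$ for all $t$, and $n_0=o(n)$.

(c) $cI\preceq Q\preceq CI$, $\sup_z\|h(z)\|^2\le Cr$, and $\|d\|_\infty\le C$.

**Condition 4.2.** $r\le n^{2/3-\eta}$ and $\|\delta\|_n=O_p(\Delta_n)$, where $0<\Delta_n\to0$ and $\Delta_nr\log n=o(\sqrt n)$.

Part (c) bounds the leverage and the best linear approximation of $m$. It assumes no independence between coordinates of $h$. The last requirement of Condition 4.2 is automatic when $r\Delta_n^2=O(1)$.

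Let $M_t=\sum_{i\le t}B_i$ be the audit imbalance at time $t$. Define
$$
g_t=n^{-1/2}d(Z_t)\,h_t^\top\Omega_B^{-1}M_{t-1},\qquad F_n=P_n[\delta g]. \tag{3}
$$

**Theorem 4.1.** *Under Conditions 4.1 and 4.2, $W_n/\sqrt{V_{\rm EL}}\xrightarrow{d}N(0,1)$ and $F_n=O_p(\sqrt r\Delta_n)$. Moreover,*
$$
\sqrt n(\widehat\mu_n-\mu_0)=\widehat W_n\{1+o_p(1)\},\qquad \mathcal T_n=\frac{\widehat W_n}{\sqrt{V_{\rm EL}}}\{1+o_p(1)\},
$$
*where*
$$
\widehat W_n=W_n-F_n+o_p(1)+O_p\Big(\|d\|_\infty\sqrt r\,\Delta_n\min\big\{\sqrt{\Delta_n},\ \Delta_n\sqrt{\log n}\big\}\Big). \tag{4}
$$

The coefficient $b^*$ is a projection with weights $1/\pi-1$. Changing the audit probabilities changes these weights, which moves the projection when $d\ne0$. Since $g_t$ is determined before $\pi_t$ is chosen, the resulting terms $\delta_tg_t$ can all have the same sign. If $d=0$, both the feedback term and the last remainder vanish.

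### 4.2 The Exact Worst Case

Let $\mathcal A_n(\Delta)$ be the set of audit rules that satisfy Condition 4.1(b) and have $\|\delta\|_n\le\Delta$ almost surely. Put
$$
\Gamma_n^2=\tfrac12\,\mathbb E\big[d(Z)^2\,h(Z)^\top\Omega_B^{-1}h(Z)\big].
$$
Always $\Gamma_n^2\le Cr$. A matching lower bound says that the approximation error, averaged with leverage weights, does not vanish.

**Theorem 4.2.** *Suppose that Condition 4.1 holds, $r\to\infty$, $r\le n^{2/3-\eta}$ and $\Gamma_n^2\ge cr$.*

*(a) Let $\Delta_n$ satisfy the rate requirements of Condition 4.2. Every sequence of rules in $\mathcal A_n(\Delta_n)$ has*
$$
|\widehat W_n-W_n|\le\Delta_n\Gamma_n\{1+o_p(1)\}+o_p(1).
$$
*For either sign, some sequence in $\mathcal A_n(\Delta_n)$ attains*
$$
\widehat W_n-W_n=\pm\Delta_n\Gamma_n\{1+o_p(1)\}+o_p(1).
$$
*These rules never consult a label and satisfy $\max_t|\delta_t|\le\sqrt{\Delta_n}$.*

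*(b) For any positive $\Delta_n$ with $\Delta_n\Gamma_n/\sqrt{V_{\rm EL}}\to\beta\in[0,\infty]$, and every $x\in\mathbb R$,*
$$
\lim_{n\to\infty}\ \sup_{\mathcal A_n(\Delta_n)}\mathbb P(\mathcal T_n>x)=1-\Phi(x-\beta).
$$
*The same holds for $-\mathcal T_n$.*

*(c) $T_n\xrightarrow{d}\chi_1^2$ along every sequence in $\mathcal A_n(\Delta_n)$ if and only if $r\Delta_n^2\to0$.*

The growth of $r$ may be arbitrarily slow. Coverage can therefore tend to zero even though the audit probabilities converge uniformly to those of a fixed design.

**Remark 4.1.** Suppose that the reference design is uniform and $h^\top Q^{-1}h$ is constant. With $v=1/\rho-1$, the worst-case noncentrality is
$$
\frac{\Delta_n^2\Gamma_n^2}{V_{\rm EL}}=\frac r2\Big(\frac{\Delta_n}{v}\Big)^2\Big(1-\frac{V_{\rm eff}}{V_{\rm EL}}\Big). \tag{5}
$$
The ratio $\Delta_n/v$ is the root-mean-square relative change in the odds against auditing. The last factor is the relative efficiency loss in Theorem 4.2 of Gao et al. (2026). In growing dimension, that same loss governs validity.

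Without any stability restriction, the dimension removed by profiling returns in the critical value.

**Corollary 4.1.** *In the setting of Theorem 4.2, suppose that $r\log n=o(\sqrt n)$. Fix $\alpha\in(0,1)$. Let $q_n$ be the smallest number with $\mathbb P(T_n>q_n)\le\alpha$ for every rule satisfying Condition 4.1(b). Then $q_n\asymp r$.*

### 4.3 Feedback from a Learned Neyman Rule

Let $\theta^*=Q^{-1}\mathbb E[hY]$, $f=\theta^{*\top}h$, $\sigma_f=\sqrt{f(1-f)}$ and $\tau^*=\mathbb E[\sigma_f]/\rho$. Take $\pi=\sigma_f/\tau^*$ in the reference design, and define
$$
v=\frac1\pi-1,\qquad \dot v=\frac{2f-1}{2\pi f(1-f)},
$$
$$
\mathcal B_n=\operatorname{tr}\Big\{Q^{-1}\,\mathbb E[\dot v\,d\,hh^\top]\ \Omega_B^{-1}\,\mathbb E[v(m-f)hh^\top]\Big\}.
$$

**Theorem 4.3.** *Let $Y$ be binary and let the audits follow (1)–(2). Assume Condition 4.1, except for the upper bound on $\pi_t$. Assume also that $c\le f\le1-c$, $\tau^*\in[\tau_-,\tau_+]$, and*
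$$
r^{3/2}\le n_0n^{-\eta},\qquad \frac1n\sum_{t>n_0}\frac{n_0}{s(t)}\to0 .
$$
*Then the conclusions of Theorem 4.1 hold with $\Delta_n=(r\log n/n_0)^{1/2}$, and*
$$
\widehat W_n=
\begin{cases}
W_n-\{\mathcal B_n+o(r)\}/\sqrt n+o_p(1)&\text{for the IPW loss},\\[2pt]
W_n+o_p(1)&\text{for the calibrated loss}.
\end{cases}
$$
*In particular, the calibrated loss gives $T_n\xrightarrow{d}\chi_1^2$.*

An admissible burn-in exists whenever $r\le n^{2/3-\eta'}$ for some $\eta'>0$. Always $|\mathcal B_n|\le Cr$, and Section 5 shows that this order is attained. The leading bias does not depend on the refit schedule: it is the same for refits at every step and for refits at doubling times.

Both losses lead to the same limiting audit rule and the same variance. The IPW fit is correlated with the imbalance $M_s$, and calibration removes this correlation to first order. This is an instance of the classical fact that an efficient estimator is uncorrelated with statistics known to have mean zero (see Hausman, 1978).

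### 4.4 Predictable Projection and Profile Equivalence

**Theorem 4.4.** *Suppose that Condition 4.1 holds, $r\log n=o(n)$, $\|\delta\|_n=o_p(1)$ and $C_a\ge\|a^*\|$. Then*
$$
\widetilde T_n=W_n^2/V_{\rm EL}+o_p(1)\xrightarrow{d}\chi_1^2 .
$$

**Corollary 4.2.** *In the setting of Theorem 4.2, let $C_a\ge\|a^*\|$. Then $\widetilde T_n-T_n=o_p(1)$ along every sequence in $\mathcal A_n(\Delta_n)$ if and only if $r\Delta_n^2\to0$.*

This locates the boundary of the profile equivalence in Theorem 4.6 of Gao et al. (2026). When the audit rule stabilizes too slowly, the predictable statistic keeps its $\chi^2_1$ limit while the profile statistic can lose it.

## 5 Synthetic Examples

Both examples are exact evaluations of the limits above. In each, $Y$ is binary and $Z=(X,J)$, where $X$ is a uniformly distributed topic and $J$ is an independent judge score.

*Calibration to topics.* Take $r$ topics, $h=\sqrt r\,e_X$, $J$ uniform on $\{-1,1\}$, and $m=1/2+\nu J$ with $0<\nu<1/2$. Under uniform reference auditing, $b^*=0$, $d=\nu J$ and $V_{\rm EL}=1/(4\rho)$. Formula (5) becomes
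$$
2(1-\rho)\nu^2\,r\,(\Delta_n/v)^2 .
$$
For $\rho=0.2$, $\nu=0.4$ and $r=400$, a 10% change in the audit odds gives $\beta\approx1$. At that shift, a one-sided test of nominal level 2.5% has limiting level about 17%.

*A learned rule.* Take $k$ topics and $h=\sqrt k\,e_X\otimes(1,J)^\top$, so that $r=2k$. Let $J$ be uniform on $\{0,\pm\sqrt{3/2}\}$. Let $m=1/2$ when $J=0$, and $m=1/8$ otherwise. Then
$$
Q=I,\qquad f\equiv\mu_0=\tfrac14,\qquad \pi\equiv\rho,\qquad b^*=0,\qquad \dot v=-\frac4{3\rho},\qquad V_{\rm EL}=\frac3{16\rho}.
$$
Also $d=m-f$ and $\mathbb E[d\,hh^\top]=I_k\otimes\operatorname{diag}(0,-1/8)$. Hence $\mathcal B_n=-r/(96\rho)$.

With the IPW loss, $T_n\xrightarrow{d}\chi_1^2\{a^2/(1728\rho)\}$ if $r/\sqrt n\to a$, and $T_n\xrightarrow{p}\infty$ if $r/\sqrt n\to\infty$ within the range of Theorem 4.3. With the calibrated loss, $T_n\xrightarrow{d}\chi^2_1$ throughout that range. The same is true under uniform auditing, which is the limit of the learned rule. The failure at $\sqrt n$ is therefore caused by the learning itself.

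## 6 Conclusion

With $r$ auxiliary moments and non-vanishing approximation error, profile empirical likelihood tolerates exactly $o(r^{-1/2})$ arbitrary instability in the audit rule. Calibrated training lets a learned Neyman rule exceed this threshold safely, and predictable projection avoids the problem altogether.

Our analysis assumes a fixed auxiliary function and $r\le n^{2/3-\eta}$ for the profile statistic. The learned-rule theorem covers linear working models. Learned auxiliary functions, nonlinear learners, and the sharp threshold when $\Gamma_n^2=o(r)$ remain open.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

Let $\mathcal H_t$ be generated by $(Z_i,Y_i,U_i)_{i\le t}$ and any independent initial randomization. Write $\mathbb E_t$ for conditional expectation given $\mathcal H_t$, and $\mathbb E^\circ$ for expectation under the reference design. Vector norms are Euclidean and matrix norms are operator norms. Put $d_t=d(Z_t)$ and
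$$
\epsilon_s=(r\log n/s)^{1/2}.
$$

Given $(\mathcal H_{t-1},Z_t,Y_t)$, the bounded variable $\xi_t$ has mean zero and second moment $v_t(Z_t)+\delta_t$. Also,
$$
\psi_t=Y_t-\mu_0+\xi_t\{Y_t-m(Z_t)+d_t\}. \tag{S1}
$$
Thus $\psi_t$ is bounded. Condition 4.1 also gives $\|b^*\|\le C$ and $V_{\rm EL}\asymp1$, and the eigenvalues of each $\Omega_{B,s}$ lie in $[c,C]$.

Call a martingale difference sequence $\iota_t\in\mathbb R^r$ *regular* if $\|\iota_t\|^2\le Cr$ and $\mathbb E_{t-1}[\iota_t\iota_t^\top]\preceq CI$. Conditionally centering a bounded adapted multiple of $h_t$ gives a regular sequence. Sums and multiplication by bounded deterministic matrices preserve regularity. For regular $\iota,\iota'$, orthogonality and Doob's inequality give
$$
\mathbb E\max_{t\le n}\Big(\sum_{j\le t}\iota_j'^{\top}\sum_{i<j,\ i\le s}\iota_i\Big)^2\le Cnsr. \tag{S2}
$$

We use three standard martingale inequalities.

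- **Freedman** (Tropp, 2011). For symmetric $p\times p$ martingale differences with $\|D_t\|\le K$ and $\|\sum_t\mathbb E_{t-1}D_t^2\|\le\sigma^2$,
$$
\mathbb P\Big(\big\|\sum_tD_t\big\|\ge x\Big)\le2p\exp\{-x^2/(2\sigma^2+2Kx/3)\}.
$$
- **Rosenthal** (Hall and Heyde, 1980, Theorem 2.12). For scalar martingale differences,
$$
\mathbb E\Big(\sum_t D_t\Big)^4\le C\Big\{\mathbb E\Big(\sum_t\mathbb E_{t-1}D_t^2\Big)^2+\sum_t\mathbb ED_t^4\Big\}.
$$
- **Lenglart.** A martingale started at zero whose predictable variation is $o_p(1)$ is itself $o_p(1)$.

**Lemma A.1.** *Assume Condition 4.1. Fix $s\le n$ with $\epsilon_s$ below a sufficiently small constant. Each of (i)–(iv) holds with probability $1-O(n^{-3})$, uniformly over audit rules.*

*(i) For regular $\iota$, $\ \|P_s[\iota]\|+\max_{i\le n}|h_i^\top P_s[\iota]|\le C\epsilon_s$.*

*(ii) Let $\phi_t$ be a polynomial of bounded degree in $\xi_t$ whose coefficients are bounded functions of $(Z_t,Y_t)$. Let $\delta_t^\phi$ be its mean over $R_t\sim\operatorname{Bernoulli}(\pi_t)$ minus the corresponding mean under the reference design, with $(Z_t,Y_t)$ held fixed. Then $|\delta_t^\phi|\le C|\delta_t|$ and*
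$$
P_s[\phi hh^\top]=\mathbb E^\circ P_s[\phi hh^\top]+P_s[\delta^\phi hh^\top]+O(\epsilon_s).
$$

*(iii) The eigenvalues of $P_s[hh^\top]$ and $P_s[GG^\top]$ lie in $[c,C]$. In particular, $\|P_s[xh]\|\le C\|x\|_s$ for every real sequence $x$.*

*(iv) For a given predictable sequence $x_t\in\mathbb R^r$, $\ P_s[(h^\top x)^2]\le C\max_{t\le s}\|x_t\|^2$.*

*In addition:*

*(v) If $r\le n$ and $\iota$ is regular, then $\mathbb E(h_i^\top\sum_{t\le j}\iota_t)^4\le C(nr)^2$ for all $i,j\le n$.*

*Proof.* The norm bound in (i) is Freedman's inequality for the symmetric dilation of $\iota_t$, with $K=C\sqrt r$ and $\sigma^2=Csr$.

For the rest of (i) and for (v), split $\sum_th_i^\top\iota_t$ into $t<i$, $t=i$ and $t>i$. The middle term is at most $Cr$. The first part is a martingale after conditioning on $Z_i$, which is independent of $\mathcal H_{i-1}$. The last part is a martingale given $\mathcal H_i$. Both have increments and conditional variances bounded by $Cr$. Freedman's inequality and a union bound give (i). Rosenthal's inequality gives the bound $C(n^2r^2+nr^3+r^4)$, which proves (v).

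In (ii), the mean of $\phi_t$ over $R_t$ is Lipschitz in the audit probability, and $|\pi_t-\pi_t^\circ|\le|\delta_t|$. The matrix $(\phi_t-\delta_t^\phi)h_th_t^\top$ has deterministic conditional mean $\mathbb E^\circ[\phi_th_th_t^\top]$. Its norm and the norm of its conditional second moment are at most $Cr$, so Freedman's inequality applies.

For (iii), write $x=(x_1,x_B)$ and $y=Y-\mu_0$. Then
$$
\mathbb E_{t-1}(x^\top G_t)^2=x_1^2\operatorname{Var}Y+\mathbb E_{t-1}\big[(1/\pi_t-1)(x_1y_t+x_B^\top h_t)^2\big]\asymp\|x\|^2 .
$$
Apply Freedman's inequality to $G_tG_t^\top$ and to $h_th_t^\top$.

For (iv), normalize each nonzero $x_t$ to unit length. Then $(h_t^\top x_t)^2\le Cr$ has conditional mean at most $C$ and conditional variance at most $Cr$. Apply Freedman's inequality once more. ∎

On the event in (ii), every matrix $K$ with $\|K\|\le C$ satisfies
$$
\operatorname{tr}\big(KP_s[\phi hh^\top]\big)=\operatorname{tr}\big(K\,\mathbb E^\circ P_s[\phi hh^\top]\big)+O\{r(\epsilon_s+\|\delta\|_s)\}. \tag{S3}
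$$

**Lemma A.2.** *Let $x_1,\dots,x_s$ be vectors with $\|x_i\|\le K$ and $\Sigma=P_s[xx^\top]\succeq cI$. Put $L(\lambda)=P_s[\log(1+\lambda^\top x)]$. Suppose that $\lambda_0$ and $y=\nabla L(\lambda_0)$ satisfy*
$$
\kappa:=\max_i|\lambda_0^\top x_i|+8K\|y\|/c\le1/2 .
$$
*Then $L$ has a unique maximizer $\widehat\lambda$. It satisfies $\|\widehat\lambda-\lambda_0\|\le8\|y\|/c$, $\max_i|\widehat\lambda^\top x_i|\le\kappa$, and*
$$
(1-\kappa)^2y^\top\Sigma^{-1}y\le2\{L(\widehat\lambda)-L(\lambda_0)\}\le(1+\kappa)^2y^\top\Sigma^{-1}y .
$$

*Proof.* The function $L$ is strictly concave, so we may assume $y\ne0$. On the ball of radius $8\|y\|/c$ about $\lambda_0$,
$$
(1+\kappa)^{-2}\Sigma\preceq-\nabla^2L\preceq(1-\kappa)^{-2}\Sigma.
$$
Taylor's theorem gives $L<L(\lambda_0)$ on the boundary, so the global maximizer lies inside the ball. Maximizing the quadratic upper bound gives the right inequality. Evaluating the quadratic lower bound at $\lambda_0+(1-\kappa)^2\Sigma^{-1}y$ gives the left one. ∎

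By the usual duality (Owen, 2001), the empirical-likelihood weights for the constraint $P_s[wx]=0$ are then $1/(1+\widehat\lambda^\top x_i)$. The log likelihood ratio is $-sL(\widehat\lambda)$.

**Lemma A.3.** *Put $\lambda_1=\Omega_{B,s}^{-1}P_s[B]$, $\ell_i=h_i^\top\lambda_1$ and $\omega=\epsilon_s^2+\|\delta\ell\|_s$. On the events of Lemma A.1, $\|\lambda_1\|+\max_i|\ell_i|\le C\epsilon_s$. If also $\sqrt r\,\omega$ is below a sufficiently small constant, then $w_{i,s}=1/(1+\widehat\lambda^\top B_i)$, where*
$$
\|\widehat\lambda-\lambda_1\|\le C\omega,\qquad \max_{i\le s}|\widehat\lambda^\top B_i|\le C(\epsilon_s+\sqrt r\,\omega),\qquad \|w-1+\xi\ell\|_s\le C\omega .
$$

*Proof.* The first claim is Lemma A.1(i). By (ii) and (iii), the dual gradient at $\lambda_1$ is
$$
P_s\Big[\frac{B}{1+\xi\ell}\Big]=\Omega_{B,s}\lambda_1-P_s[\xi^2hh^\top]\lambda_1+O(\epsilon_s^2)=-P_s[\delta\ell h]+O(\epsilon_s^2)=O(\omega).
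$$
Lemma A.2 gives the first two bounds. The third follows from
$$
|w_{i,s}-1+\xi_i\ell_i|\le C\{|h_i^\top(\widehat\lambda-\lambda_1)|+\ell_i^2\}. \qquad ∎
$$

### A.2 Proof of Theorem 4.1

Take $s=n$, and write $\epsilon=\epsilon_n$ and $\Delta=\Delta_n$. Condition 4.2 gives $\sqrt n(\epsilon^3+\epsilon^2\Delta)\to0$. Hence
$$
\sqrt r\,\omega\le\sqrt n\,\epsilon\,\omega=o_p(1),
$$
and Lemma A.3 applies with $\max_t|w_t-1|=o_p(1)$. Define $\widehat W_n=\sqrt nP_n[w\psi]$.

Let $\gamma_t=\mathbb E[v_tdh]$. Then $\|\gamma_t\|\le C$, and $\sum_{t\le n}\gamma_t=0$ by the definition of $b^*$. By (S1),
$$
\psi_tB_t=\gamma_t+\delta_td_th_t+u_t,\qquad u_t\text{ regular}. \tag{S4}
$$
Consequently $\|P_n[\psi B]\|=O_p(\epsilon+\|d\|_\infty\Delta)$.

*Step 1: replacing the weights.* Put $\widetilde w_t=1/(1+\xi_t\ell_t)$ and $k_t=B_t^\top(\widehat\lambda-\lambda_1)$. Then
$$
w_t-\widetilde w_t=-k_tw_t\widetilde w_t=-k_t+O\{|k_t|(|\ell_t|+|k_t|)\}.
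$$
Since $\|k\|_n\le C\omega$ and $\omega\le C\epsilon$,
$$
\begin{aligned}
\sqrt nP_n[\psi(w-\widetilde w)]&=-\sqrt n\,P_n[\psi B]^\top(\widehat\lambda-\lambda_1)+o_p(1)\\
&=O_p\big(\|d\|_\infty\Delta\sqrt n\,\|\delta\ell\|_n\big)+o_p(1).
\end{aligned}
$$
We have $\|\delta\ell\|_n=O_p(\epsilon\Delta)$. Boundedness of $\delta$ and Lemma A.1(v) also give
$$
\|\delta\ell\|_n\le(P_n[\delta^4]P_n[\ell^4])^{1/4}=O_p(\sqrt{\Delta r/n}).
$$
These two bounds yield the last remainder in (4). Finally,
$$
P_n[\psi\widetilde w]=P_n[\psi]-P_n[\psi\xi\ell]+P_n[\psi\xi^2\ell^2]+O_p(\epsilon^3). \tag{S5}
$$

*Step 2: the linear term.* Because $\sum_t\gamma_t=0$,
$$
P_n[\psi\xi\ell]=n^{-2}\sum_{t,j}(\psi_tB_t-\gamma_t)^\top\Omega_B^{-1}B_j .
$$
By (S4) and (S2), the terms with $j<t$ sum to $F_n/\sqrt n+O_p(\sqrt r/n)$.

The terms with $j>t$ form a martingale in $j$. Doob's inequality and Lemma A.1(iii) give
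$$
\max_j\Big\|\sum_{t<j}(u_t+\delta_td_th_t)\Big\|=O_p(\sqrt{nr}+n\Delta)=o_p(n).
$$
The predictable variation of this martingale is therefore $o_p(1/n)$, and it contributes $o_p(n^{-1/2})$.

Let $\Lambda=\mathbb E^\circ P_n[\psi\xi^2hh^\top]$, so that $\|\Lambda\|\le C$. By (S3), the terms with $j=t$ sum to
$$
n^{-1}\operatorname{tr}\big(\Omega_B^{-1}P_n[\psi\xi^2hh^\top]\big)+O(\sqrt r/n)=n^{-1}\operatorname{tr}(\Omega_B^{-1}\Lambda)+o_p(n^{-1/2}).
$$

*Step 3: the quadratic term.* By Lemma A.1(ii),
$$
P_n[\psi\xi^2\ell^2]=\lambda_1^\top\Lambda\lambda_1+O_p(\epsilon^3+\epsilon^2\Delta).
$$
With $K=\Omega_B^{-1}\Lambda\Omega_B^{-1}$, (S2) and (S3) give
$$
\lambda_1^\top\Lambda\lambda_1=n^{-1}\operatorname{tr}\big(KP_n[BB^\top]\big)+O_p(\sqrt r/n)=n^{-1}\operatorname{tr}(\Omega_B^{-1}\Lambda)+o_p(n^{-1/2}).
$$
The two traces cancel in (S5), which proves (4). Lemma A.1(v) gives $|F_n|\le\|\delta\|_n\|g\|_n=O_p(\sqrt r\Delta)$.

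*Step 4: the estimator and the statistic.* The centering used in Lemma A.1(ii), applied to the scalar $\psi_t^2$, gives $P_n[\psi^2]=V_{\rm EL}+o_p(1)$. Since the $\psi_t$ are bounded martingale differences, the martingale central limit theorem gives $W_n/\sqrt{V_{\rm EL}}\xrightarrow{d}N(0,1)$.

Every vector feasible for $\mathcal R_n(\mu)$ satisfies the auxiliary constraints. Hence $\mathcal R_n(\mu)\le\prod_tw_t$, with equality exactly when $P_n[wA(\mu)]=0$. The root of this equation is a weighted average of labels, so it lies in $[0,1]$. Thus
$$
\sqrt n(\widehat\mu_n-\mu_0)=\frac{\widehat W_n}{P_n[w(1+\xi)]},
$$
and the denominator tends to one in probability.

Now apply Lemma A.2 to $x_t=G_t$ and $\lambda_0=(0,\widehat\lambda^\top)^\top$. The gradient is $n^{-1/2}\widehat W_ne_1$. Since $\widehat W_n=O_p(1+\sqrt r\Delta)$ and $r\Delta=o(\sqrt n)$, we have $\kappa=o_p(1)$. It follows that
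$$
T_n=\widehat W_n^2(\Sigma^{-1})_{11}\{1+o_p(1)\},\qquad \Sigma=P_n[GG^\top].
$$
The Schur complement is
$$
\frac1{(\Sigma^{-1})_{11}}=P_n[\psi^2]-P_n[\psi B]^\top P_n[BB^\top]^{-1}P_n[\psi B]=V_{\rm EL}+o_p(1).
$$
This completes the proof. ∎

### A.3 Proof of Theorem 4.2

We first show that, for every sequence of rules with $\|\delta\|_n=o_p(1)$,
$$
P_n[g^2]=\Gamma_n^2+o_p(r). \tag{S6}
$$
Lemma A.1(v) gives $\mathbb Eg_t^4\le Cr^2$. Therefore
$$
P_n[g^2]=n^{-2}\sum_tM_{t-1}^\top KM_{t-1}+O_p(r/\sqrt n),\qquad K=\Omega_B^{-1}\mathbb E[d^2hh^\top]\Omega_B^{-1}.
$$
By (S2), $M_t^\top KM_t=\sum_{i\le t}\xi_i^2h_i^\top Kh_i+O_p(n\sqrt r)$, uniformly in $t$.

The variable $(\xi_i^2-\delta_i)h_i^\top Kh_i$ is bounded by $Cr$ and has conditional mean $\operatorname{tr}(K\mathbb E[v_ihh^\top])$. For $i>n_0$, this mean is $2\Gamma_n^2+O(rn_0/n)$. Hence, uniformly in $t$,
$$
M_t^\top KM_t=2t\Gamma_n^2+O_p\{n\sqrt r+r(\sqrt n+n_0+n\|\delta\|_n)\}=2t\Gamma_n^2+o_p(nr).
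$$
Summing over $t$ proves (S6).

*Part (a).* The last remainder in (4) is $o_p(\Delta_n\Gamma_n)$. The upper bound now follows from (S6) and $|F_n|\le\Delta_n\|g\|_n$.

For attainment, define the rule recursively by
$$
\delta_t=\mp\frac{\Delta_n}{\Gamma_n}g_tI_t,\qquad I_t=\mathbf 1\Big\{g_t^2\le\frac{\Gamma_n^2}{\Delta_n},\ \ \sum_{i\le t}g_i^2\le n\Gamma_n^2\Big\}.
$$
This depends only on $Z_1,\dots,Z_t$ and $R_1,\dots,R_{t-1}$. It satisfies $\|\delta\|_n\le\Delta_n$ and $|\delta_t|\le\sqrt{\Delta_n}$, so it belongs to $\mathcal A_n(\Delta_n)$ for large $n$. Moreover,
$$
\Gamma_n^2\ge P_n[g^2I]\ge\min\{\Gamma_n^2,P_n[g^2]\}-\frac{\max_tg_t^2}n-\frac{\Delta_n}{\Gamma_n^2}P_n[g^4].
$$
By the fourth-moment bound, the two subtracted terms are $O_p(r/\sqrt n)$ and $O_p(r\Delta_n)$. With (S6), this gives $F_n=\mp\Delta_n\Gamma_n\{1+o_p(1)\}$, as required.

*Part (b).* If $\beta<\infty$, then $\Delta_n=O(r^{-1/2})$ and part (a) applies. Every sequence of rules has $\mathcal T_n\le W_n/\sqrt{V_{\rm EL}}+\beta+o_p(1)$, and one sequence has equality. Applying the inequality to rules that nearly attain the supremum proves the formula. If $\beta=\infty$, the class eventually contains the class for each finite $\beta$, so the limit is one. The argument for $-\mathcal T_n$ is the same.

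*Part (c).* If $r\Delta_n^2\to0$, part (a) gives $T_n=W_n^2/V_{\rm EL}+o_p(1)$. Otherwise, along a subsequence and for some $\beta\in(0,\infty)$, the class contains rules with vanishing instability and
$$
T_n=(W_n/\sqrt{V_{\rm EL}}+\beta)^2+o_p(1). \tag{S7}
$$
The limit is then noncentral. ∎

### A.4 Proof of Corollary 4.1

Since $\mathcal R_n\le1$, we have $T_n\le-2\log\mathcal R_n(\mu_0)$. Uniformly over rules, $\mathbb E\|P_n[G]\|^2\le Cr/n$, so $\sqrt r\|P_n[G]\|=o_p(1)$. Lemma A.1(iii) and Lemma A.2 with $\lambda_0=0$ then give $T_n\le Cn\|P_n[G]\|^2$, with probability tending to one uniformly. Markov's inequality yields $q_n=O(r)$.

Suppose that $q_n=o(r)$ along a subsequence. Choose $\Delta_n\to0$ with $r\Delta_n^2/(1+q_n)\to\infty$. The extremal rules of Theorem 4.2(a) then have $\mathbb P(T_n>q_n)\to1$, a contradiction. ∎

### A.5 Proof of Theorem 4.3

Put $\epsilon=\epsilon_{n_0}$. By assumption, $\sqrt r\,\epsilon^2(\log n)^j\to0$ for every fixed $j$. We first cap the probabilities (2) at $1-\underline\pi$, and show in Step 2 that the cap is inactive. We work on the intersection over $n_0\le s\le n$ of the events of Lemma A.1 used below. Its probability tends to one.

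*Step 1: the audit map.* Because of the floor, $\Pi$ is Lipschitz on $\mathbb R\times[\tau_-,\tau_+]$. The function $\Psi(\tau)=\mathbb E\,\Pi(f,\tau)$ is nonincreasing and equals $\rho\tau^*/\tau$ on a fixed-size neighborhood of $\tau^*$. Hence $|\Psi(\tau)-\rho|\ge c|\tau-\tau^*|$ on $[\tau_-,\tau_+]$.

Hoeffding's inequality on a grid gives $\sup_\tau|P_s[\Pi(f,\tau)]-\Psi(\tau)|\le C\epsilon$ for all $s\in[n_0,n]$, with probability tending to one. The definition of $\widehat\tau_s$ and Lemma A.1(iii) now give
$$
|\widehat\tau_s-\tau^*|\le C(\epsilon+\|\widehat\theta_s-\theta^*\|). \tag{S8}
$$

For $t>n_0$, put $y_t=h_t^\top(\widehat\theta_{s(t)}-\theta^*)$ and $z_t=\widehat\tau_{s(t)}-\tau^*$. The inverse audit probability is bounded everywhere and smooth near $(f,\tau^*)$. Therefore
$$
|\delta_t|\le C(|y_t|+|z_t|),\qquad \delta_t=\dot v(Z_t)y_t+\frac{z_t}{\sigma_f(Z_t)}+O(y_t^2+z_t^2). \tag{S9}
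$$
For $t\le n_0$ we have $\delta_t=0$.

*Step 2: linearizing the learner.* Define $N_s=\mathbb E[\bar v_s(m-f)hh^\top]$ and
$$
\iota_{i,s}=(1+\xi_i)\{Y_i-f(Z_i)\}h_i-\chi N_s\Omega_{B,s}^{-1}B_i,\qquad x_s=Q^{-1}P_s[\iota_{\cdot,s}].
$$
For each $s$, the sequence $\iota_{\cdot,s}$ is regular because $\mathbb E[(Y-f)h]=0$. Lemma A.1(i) gives $\|x_s\|+\max_{i\le n}|h_i^\top x_s|\le C_0\epsilon$. We claim that
$$
\|\widehat\theta_s-\theta^*\|\le2C_0\epsilon,\qquad \|\delta\|_s\le C\epsilon,\qquad \|\widehat\theta_s-\theta^*-x_s\|\le C\epsilon^2\qquad(n_0\le s\le n). \tag{S10}
$$

Suppose the first bound holds at all times in $[n_0,s)$. Then (S8), (S9) and Lemma A.1(iv) give the second bound at time $s$. So Lemma A.3 applies with $\omega\le C\epsilon^2$. In particular, $w_{i,s}^\chi\ge1/2$ and $\|w^\chi-1+\chi\xi\ell\|_s\le C\epsilon^2$.

Let $\widehat Q_s=P_s[w^\chi(1+\xi)hh^\top]$. Lemma A.1(ii) with $\phi=1+\xi$, for which $\delta^\phi=0$, gives $\widehat Q_s\succeq cI$. The normal equations of (1) and Lemma A.1(ii)–(iii) give
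$$
\begin{aligned}
\widehat Q_s(\widehat\theta_s-\theta^*-x_s)
&=P_s\big[w^\chi(1+\xi)(Y-f-h^\top x_s)h\big]\\
&=P_s[(1+\xi)(Y-f)h]-\chi P_s[\xi(1+\xi)(Y-f)hh^\top]\lambda_1\\
&\qquad-P_s[(1+\xi)hh^\top]x_s+O(\epsilon^2)\\
&=P_s[\iota_{\cdot,s}]-Qx_s+O(\epsilon^2)=O(\epsilon^2).
\end{aligned}
$$
This is the third bound, and it implies the first for large $n$. The constants do not depend on $s$, so (S10) follows by induction.

Now $\max_t(|y_t|+|z_t|)\le C(\epsilon+\sqrt r\,\epsilon^2)\to0$. Hence the cap is never active, and the capped and uncapped rules generate the same path on our event. Condition 4.2 holds with $\Delta_n=\epsilon$, and the last remainder in (4) is $o_p(1)$. It remains to evaluate $F_n$.

*Step 3: the feedback term.* By Lemma A.1(i), both $|g_t|$ and $\|M_{t-1}\|/\sqrt n$ are at most $C\sqrt{r\log n}$ for $t>n_0$. Combining this with (S9), (S10) and Lemma A.1(iv),
$$
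F_n=\frac1n\sum_{t>n_0}\Big\{\dot v(Z_t)h_t^\top x_{s(t)}+\frac{z_t}{\sigma_f(Z_t)}\Big\}g_t+O\big(\epsilon^2\sqrt{r\log n}\big).
$$
Each summand has conditional second moment at most $C\epsilon^2r^2\log n$ on our event. Since $\epsilon^2r^2\log n/n\le r\epsilon^4\to0$, Lenglart's inequality lets us replace the summands by their conditional means.

The part involving $z_t$ has conditional mean $z_tq^\top M_{t-1}/\sqrt n$, where $q=\Omega_B^{-1}\mathbb E[dh/\sigma_f]$ is deterministic and bounded in norm. By Doob's inequality, this part contributes $O_p(\epsilon)$. With $K=Q^{-1}\mathbb E[\dot v\,d\,hh^\top]\Omega_B^{-1}$, we are left with
$$
F_n=n^{-3/2}\sum_{t>n_0}\frac1{s(t)}\sum_{i\le s(t)}\sum_{j<t}\iota_{i,s(t)}^\top KB_j+o_p(1).
$$

For fixed $t$, apply (S2) separately to $i<j$ and $j<i$. The off-diagonal part of the double sum has $L^2$ norm at most $C\sqrt{ns(t)r}$. Its total contribution to $F_n$ is thus $O_p(\sqrt{r/n_0})=o_p(1)$.

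For the diagonal, write $s=s(t)$ and use (S3):
$$
\begin{aligned}
P_s[\iota_{\cdot,s}^\top KB]&=\operatorname{tr}(KN_s)-\chi\operatorname{tr}\big(\Omega_{B,s}^{-1}N_sK\Omega_{B,s}\big)+O(r\epsilon)\\
&=(1-\chi)\operatorname{tr}(KN_s)+O(r\epsilon).
\end{aligned}
$$
The error contributes at most $Cr\epsilon/\sqrt n\le C\sqrt r\,\epsilon^2\to0$. Finally, $\operatorname{tr}(KN_s)=\mathcal B_n+O(rn_0/s)$. The assumption on the schedule and $n_0=o(n)$ give
$$
F_n=(1-\chi)\frac{\mathcal B_n+o(r)}{\sqrt n}+o_p(1). \qquad ∎
$$

### A.6 Proofs of Theorem 4.4 and Corollary 4.2

Fix $\nu\in(0,1)$. The following estimates hold uniformly over $s\in[\nu n,n]$. We have $\|\bar v_s-\bar v_n\|_\infty\to0$ and $\|\delta\|_s=o_p(1)$. Hence (S4) and Lemma A.1 give $\|P_s[\psi B]\|=o_p(1)$. The scalar centering in Step 4 of Section A.2, with Doob's inequality, gives $P_s[\psi^2]=V_{\rm EL}+o_p(1)$. Since $A_t(\mu_0)=\psi_t+b^{*\top}B_t$,
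$$
\widehat\Omega_s\begin{pmatrix}1\\-b^*\end{pmatrix}=P_s[G\psi]+o(1)=V_{\rm EL}e_1+o_p(1).
$$
Lemma A.1(iii) bounds $\|\widehat\Omega_s^{-1}\|$. Projection onto a ball containing $a^*$ does not increase the distance to $a^*$. Therefore $\|\widehat a_s-a^*\|=o_p(1)$.

The directions are bounded and $\nu$ is arbitrary, so $n^{-1}\sum_t\mathbb E\|\widehat a_{t-1}-a^*\|^2\to0$. The martingale differences
$$
S_t+\psi_t/\sqrt{V_{\rm EL}}=(\widehat a_{t-1}-a^*)^\top G_t
$$
have conditional variances at most $C\|\widehat a_{t-1}-a^*\|^2$. It follows that
$$
\sqrt nP_n[S]=-W_n/\sqrt{V_{\rm EL}}+o_p(1),\qquad P_n[S^2]\xrightarrow{p}1,\qquad \max_t|S_t|\le C\sqrt r=o(\sqrt n).
$$
Lemma A.2 in dimension one, with $\lambda_0=0$, gives $\widetilde T_n=W_n^2/V_{\rm EL}+o_p(1)$. The martingale central limit theorem completes the proof of Theorem 4.4.

For Corollary 4.2, if $r\Delta_n^2\to0$ then both statistics equal $W_n^2/V_{\rm EL}+o_p(1)$. Otherwise, the rules in (S7) give
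$$
T_n-\widetilde T_n=2\beta W_n/\sqrt{V_{\rm EL}}+\beta^2+o_p(1)
$$
along a subsequence, and this does not tend to zero. ∎
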